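\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{Kites by Convexity: A Short Proof and a Correction of the Kitish Central Banker Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a model with strategic investors, quadratic losses and uniform shocks, Bonomi and Uppal find that society should appoint a ``kitish'' central banker, one who cares less about market stability than society does. We give a short proof of every clause of their theorem but one, which we show to be false. Under transparency the social loss is convex in the banker's weight, and one formula yields the unique optimum and its comparative statics. The kitish result under cheap talk, in the most informative equilibrium, follows by comparison. The false clause says that the optimal weight under cheap talk is always positive. We replace it with a necessary and sufficient condition.
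\end{abstract}
\newpage

\section{Introduction}
\begin{quote}
\textit{Using an envelope theorem, we show that the ideal agent places a large, but finite, weight on inflation.}\footnote{\citet{Rogoff}, abstract.}
\end{quote}
A central bank that cushions market losses gives large investors a reason to take positions that need cushioning. \citet{BU}, henceforth BU, model this incentive and ask whom society should put in charge of the bank. Their main result, Proposition 5, is that the best appointee is \emph{kitish}: her weight on market stability is below the social weight. The result covers both transparent communication and cheap talk. It also describes how the best weight under transparency moves with the parameters, when a weight of zero beats the social weight, and how the appointment affects investors.

The question goes back to the conservative central banker of \citet{Rogoff}, and \citet{SS} reach a related conclusion for a bank that dislikes bond market volatility. The only earlier proof of the BU result that we know of is their own. Most of it goes into locating the optimum under transparency and signing its derivatives. BU substitute the first-order condition into the second derivative of welfare, estimate ratios of derivatives of the investment bias, and determine the sign of a quartic in two variables. They then sign three cross-partial derivatives and apply the implicit function theorem.

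This paper removes those calculations. First, we write the social loss in terms of the average market surprise and the average policy distortion. One is a geometric series in the banker's weight, and the other is a product of two such series. Under transparency the loss is therefore convex on its whole domain, and the effect of each parameter on its slope can be seen at once. Reading comparative statics from the shift of a monotone curve is a standard device \citep{MR}, and \citet{EHS} treat Rogoff's model by a graphical method. Our contribution is the form of the loss that makes the device apply here.

Next, we reduce cheap talk to transparency. We freeze the information loss at the level produced by a banker who shares society's preferences. The best banker for this frozen problem beats every banker who is not kitish in the true problem. The only outside ingredient is the uniform-quadratic example of \citet{CS}, on which BU also rely, and we include its short derivation. No result of BU is assumed.

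Finally, one clause of the BU statement cannot be proved, because it is false. It asserts that the optimal weight under cheap talk is always positive. But the information lost in cheap talk is of first order in the conflict of interest, a known feature of such games \citep[see][]{GHPS,Dilme}. Even a small concern for markets can therefore cost more than it yields. We give a counterexample and the exact condition under which the clause holds. All other clauses are proved for all parameter values.

\section{Setting}
We use the game of BU. Its parameters are a number of investors \(N\ge1\), a social weight \(\alpha\in(0,1)\), and constants \(\beta,\phi_1,\phi_2>0\). The interest rate that would stabilize the economy is \(\omega=\omega_1+\omega_2\), where the shocks \(\omega_j\sim U(-\phi_j,\phi_j)\) are independent. Let \(\sigma_2^2=\phi_2^2/3\) be the variance of \(\omega_2\).

The central banker learns \(\omega_1\) and makes a public announcement \(m\in[-\phi_1,\phi_1]\). The investors, who see only \(m\), simultaneously take positions \(x_i\in\mathbb{R}\). The banker then sees the positions and \(\omega_2\), and sets a rate \(r\in\mathbb{R}\). The payoff of investor \(i\) and the loss of a banker with weight \(a\) are
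\begin{equation*}
u_i=-\frac12(x_i-r)^2-\beta r,
\qquad
L_a=\frac{1-a}{2}(r-\omega)^2+\frac{a}{2N}\sum_{i=1}^N(r-x_i)^2 .
\end{equation*}
Society chooses \(a\in[0,1)\) before the game starts, so as to minimize \(\E[L_\alpha]\).\footnote{BU write \(\tilde\alpha\) for \(a\). They too discard \(a=1\). The proof of proposition \ref{eqm} shows that the investment stage has no equilibrium at that weight.} The banker is \emph{kitish} if \(a<\alpha\), \emph{maximally kitish} if \(a=0\), and \emph{unbiased} if \(a=\alpha\).

There are two communication regimes. Under \emph{transparency} the banker is committed to \(m=\omega_1\). Under \emph{cheap talk} she chooses her message freely. As in BU, play is a perfect Bayesian equilibrium in which the rate rule does not depend directly on the message, and under cheap talk the most informative equilibrium is selected.

\section{Oligopoly and Delegation}
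Three functions of \(a\) describe the outcome:
\begin{equation*}
\underbrace{b=\frac{\beta a}{(N-a)(1-a)}}_{\text{investment bias}},\qquad
\underbrace{c=(1-a)b}_{\text{average surprise}},\qquad
\underbrace{d=ab}_{\text{average distortion}} .
\end{equation*}
We also write
\begin{equation*}
q(a)=(1-\alpha)a^2+\alpha(1-a)^2=\alpha(1-\alpha)+(a-\alpha)^2 .
\end{equation*}
The first proposition rederives the equilibrium and payoffs found by BU. All proofs are in the appendix.

\begin{proposition}[Equilibrium Payoffs]\label{eqm}
Fix \(a\in[0,1)\) and a communication rule, and let \(s=\sigma_2^2+\E[\mathrm{Var}(\omega_1\mid m)]\). On the equilibrium path every investor chooses \(x=\E[\omega_1\mid m]-b\). Twice the expected social loss, and each investor's expected payoff, are respectively
\begin{align}
\ell(a,s)&=q(a)(s+b^2)=q(a)s+\alpha c^2+(1-\alpha)d^2,\label{loss}\\
U(a,s)&=-\frac12(1-a)^2s+c^2\left(\frac12+\frac{N-1}{1-a}\right).\label{payoff}
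\end{align}
\end{proposition}

BU work with the product \(q(a)(s+b^2)\). Its two factors move in opposite directions on \((0,\alpha)\), which makes its curvature hard to see. In the sum on the right of (\ref{loss}), every term is convex. This observation drives the paper.

\begin{proposition}[Convexity]\label{convex}
For each fixed \(s>0\), the function \(\ell(\cdot,s)\) is strictly convex on \([0,1)\). It has a unique minimizer, which lies in \((0,\alpha)\) and is strictly increasing in \(s\), \(\alpha\) and \(N\).
\end{proposition}

Under transparency \(s=\sigma_2^2\) for every banker, so proposition \ref{convex} solves society's problem in that regime.

\subsection{Cheap Talk}
Under cheap talk, \(s=\sigma_2^2+v(a)\), where \(v(a)\) is the residual variance \(\E[\mathrm{Var}(\omega_1\mid m)]\) in the most informative equilibrium. We need only the following facts about it.

\begin{proposition}[Information Loss]\label{info}
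The function \(v\) is continuous and nondecreasing on \([0,1)\), with \(v(0)=0\) and \(v(a)>0\) for \(a>0\). Moreover,
\begin{equation}\label{bounds}
\frac23\phi_1b-\frac13b^2\;\le\; v\;\le\;\frac23\phi_1 b .
\end{equation}
\end{proposition}

These are consequences of the formulas of \citet{CS}. For \(b<\phi_1\), the lower bound is the loss under optimal mediation found by \citet{GHPS}. Here both bounds come from completing a square.

\subsection{The Optimal Central Banker}
We can now state the main result. Its three parts correspond to those of Proposition 5 in BU. The positivity of the optimal weight under cheap talk is settled separately, in proposition \ref{corner}.

\begin{proposition}[Kites]\label{kites}
In both regimes an optimal banker exists, and every optimal banker is kitish. Furthermore:
\begin{enumerate}[(i)]
\item A maximally kitish banker gives strictly higher welfare than an unbiased one if and only if \(\sigma_2<\sigma_2^{tr}\) under transparency, and if and only if \(\sigma_2<\sigma_2^{ct}\) under cheap talk, where
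\begin{equation*}
0<\sigma_2^{tr}=\sqrt{\frac{1-\alpha}{\alpha}\,b(\alpha)^2}
\;<\;
\sigma_2^{ct}=\sqrt{\frac{1-\alpha}{\alpha}\left[b(\alpha)^2+v(\alpha)\right]} .
\end{equation*}
\item Under transparency the optimal weight \(a^{tr}\) is unique, lies in \((0,\alpha)\), and is strictly increasing in \(\alpha\), \(N\) and \(\phi_2\). Under cheap talk every optimal weight \(a^{ct}\) lies in \([0,\alpha)\). The social loss with \(a^{tr}\) under transparency is strictly below the social loss with \(a^{ct}\) under cheap talk.
\item Under transparency, investors strictly prefer an unbiased banker to every kitish one. Under cheap talk, for any \(\alpha,\beta,N,\phi_2\) and all sufficiently large \(\phi_1\), they strictly prefer a maximally kitish banker to an unbiased one.
\end{enumerate}
\end{proposition}

The link between the regimes is as follows. Proposition \ref{convex} says that society wants a kite at any fixed level of uncertainty. Under cheap talk, moving the weight below \(\alpha\) can only reduce uncertainty, and moving it above \(\alpha\) can only add to it. The case for a kite thus becomes stronger. The same force can push the optimal weight all the way to zero.

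\begin{proposition}[Maximal Kites]\label{corner}
Let \(\kappa=\phi_1\beta/(3N)\) and
\begin{equation*}
\tau=\inf_{0<a\le\alpha}R(a),\qquad R(a)=\frac{q(a)\left[b(a)^2+v(a)\right]}{a(2\alpha-a)},
\end{equation*}
which do not depend on \(\phi_2\). Under cheap talk:
\begin{enumerate}[(i)]
\item If \(\sigma_2^2>\tau\), every optimal weight lies in \((0,\alpha)\). If \(\sigma_2^2\le\tau\), the weight \(0\) is optimal, and it is the only optimal weight if \(\sigma_2^2<\tau\).
\item The threshold satisfies \((1-\alpha)\kappa\le\tau\le\kappa\), and \(\tau=\kappa\) whenever \(\alpha\le\frac12\).
\end{enumerate}
\end{proposition}

Since \(\tau>0\), the claim \(a^{ct}>0\) in part (ii) of the BU proposition fails for every \(\alpha,\beta,N,\phi_1\) once \(\phi_2\) is small. Their argument takes the residual uncertainty to have zero right derivative at \(a=0\). By (\ref{bounds}), the right derivative of \(v\) there is \(2\kappa>0\).

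\paragraph{A Monopoly at the Corner}
Take \(N=\beta=\phi_1=1\) and \(\alpha=\phi_2=\frac12\), so that \(\sigma_2^2=\frac1{12}\). Here \(q\ge\frac14\) and \(b\ge a\), so (\ref{bounds}) gives \(b^2+v\ge\frac23a\). Under cheap talk, moving from weight \(0\) to any \(a\in(0,1)\) changes twice the social loss by
\begin{equation*}
q(a)(b^2+v)-\frac{a(1-a)}{12}\;\ge\;\frac a6-\frac a{12}\;>\;0 .
\end{equation*}
The failure does not depend on which equilibrium is selected at \(a=0\). By continuity, each positive weight is also beaten by a smaller positive weight.

\section{Discussion}
The kitish banker theorem rests on two facts: the social loss is convex in the banker's weight when uncertainty is fixed, and a greater weight never improves communication. The first fact does not use the uniform distribution. The results under transparency therefore hold for any independent shocks with mean zero and finite positive variances, with unrestricted real messages and with \(\sigma_2\) in place of \(\phi_2\). Our proof of the second fact does use the uniformity of \(\omega_1\). Like BU, we do not establish uniqueness or comparative statics for the optimal weight under cheap talk.

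The correction has an economic reading. Starting from zero, a small weight on market stability brings a first-order gain by smoothing the late shock. Under transparency its cost is of second order, so some weight is always worthwhile. Under cheap talk its cost is of first order, because guidance becomes coarse. When \(\phi_1\) is large enough, society's best choice is a banker who ignores market stability, and investors also prefer her to an unbiased one.

\appendix
\section{Appendix: Proofs}

\paragraph{Proof of proposition \ref{eqm}}
The loss \(L_a\) is strictly convex in \(r\), with minimizer \(r=(1-a)\omega+a\bar x\), where \(\bar x\) is the average position. Given this rule and an on-path message, the expected payoff of investor \(i\) is a strictly concave quadratic in \(x_i\). So she does not randomize, and her position is optimal if and only if
\begin{equation}\label{foc}
\left(1-\frac aN\right)\left(\E[r\mid m]-x_i\right)=\frac{\beta a}{N},
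\end{equation}
that is, \(x_i=\E[r\mid m]-c\). All investors thus take the same position \(x\), and
\begin{equation}\label{gaps}
r-x=(1-a)(\omega-x),\qquad \omega-r=a(\omega-x).
\end{equation}
Condition (\ref{foc}) now reads \(x=\E[\omega_1\mid m]-b\), so \(\omega-x\) has mean \(b\) and variance \(s\). By (\ref{gaps}),
\begin{equation*}
\E[(r-x)^2]=(1-a)^2s+c^2,\qquad \E[(r-\omega)^2]=a^2s+d^2,\qquad \E[r]=-d .
\end{equation*}
These give (\ref{loss}). They also give (\ref{payoff}), since \(\beta d=c^2(N-a)/(1-a)\).

At the excluded weight \(a=1\) we have \(r=\bar x\). If \(N=1\), the payoff \(-\beta x_1\) has no maximum. If \(N>1\), condition (\ref{foc}) still applies, and summing it over \(i\) gives \(0=\beta\). In neither case is there an equilibrium. \hfill\(\square\)

\paragraph{Proof of proposition \ref{convex}}
On \([0,1)\),
\begin{equation*}
c=\beta\sum_{k\ge1}\left(\frac aN\right)^k,\qquad d=c\sum_{k\ge1}a^k .
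\end{equation*}
Hence \(c\), \(d\) and their derivatives \(c'\), \(d'\) are nonnegative and increasing in \(a\). For \(a>0\) they are positive and strictly decreasing in \(N\). By (\ref{loss}),
\begin{equation*}
\frac{1}{2\alpha}\frac{\partial\ell}{\partial a}
= s\left(\frac a\alpha-1\right)+cc'+\left(\frac1\alpha-1\right)dd' .
\end{equation*}
The right side is continuous and strictly increasing in \(a\), equals \(-s\) at \(a=0\), and is positive at \(a=\alpha\). So \(\ell(\cdot,s)\) is strictly convex, and its minimizer is the unique zero of the right side, which lies in \((0,\alpha)\). Raising \(s\), \(\alpha\) or \(N\) makes the right side negative at the old zero, so the zero moves strictly to the right. \hfill\(\square\)

\paragraph{Proof of proposition \ref{info}}
A banker with \(a=0\) sets \(r=\omega\) and has zero loss whatever investors do. Full revelation is then an equilibrium, so \(v(0)=0\) and (\ref{bounds}) holds at \(a=0\).

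Let \(a>0\), and let \(y=\E[\omega_1\mid m]\). By (\ref{gaps}), the expected loss of a banker who knows \(\omega_1\) and induces \(y\) is \(\frac12a(1-a)[(y-\omega_1-b)^2+\sigma_2^2]\). This is the uniform-quadratic game of \citet[Theorem 1 and Section 4]{CS} with bias \(b\). Their result, rescaled to \([-\phi_1,\phi_1]\), is the following. \emph{Up to null sets, every equilibrium outcome is given by a partition into finitely many intervals. An equilibrium with \(P\ge1\) intervals exists if and only if \(bP(P-1)<\phi_1\), and its residual variance is}\footnote{For completeness, here is their argument. If \(y<y'\) are both induced, no type above \((y+y')/2-b\) induces \(y\). As \(y\) is the mean of the types that induce it, \(y'-y\ge2b\). So finitely many values are induced, each by an interval of types of which it is the midpoint. The type between two adjacent intervals is indifferent exactly when the upper one is longer by \(4b\). The lengths are thus \(h_j=2\phi_1/P+2b(2j-P-1)\) for \(j=1,\dots,P\), and they are all positive exactly when \(bP(P-1)<\phi_1\). Conversely, such a partition is an equilibrium if unused messages are read as a used one, because each type then induces the available value nearest to \(\omega_1+b\). The residual variance is \(\sum_jh_j^3/(24\phi_1)\). This equals \(V_P\), because odd powers of \(2j-P-1\) sum to zero and the squares sum to \(P(P^2-1)/3\).}
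\begin{equation}\label{VP}
V_P=\frac{\phi_1^2}{3P^2}+\frac{b^2(P^2-1)}{3}
=\frac{2\phi_1b-b^2}{3}+\frac13\left(\frac{\phi_1}{P}-bP\right)^2 .
\end{equation}
For \(P\ge2\), the difference
\begin{equation*}
V_P-V_{P-1}=\frac{2P-1}{3}\left(b^2-\frac{\phi_1^2}{P^2(P-1)^2}\right)
\end{equation*}
is negative exactly when the equilibrium with \(P\) intervals exists. Hence the largest feasible \(P\) minimizes \(V_P\) over all positive integers, and \(v=\min_{P\ge1}V_P\). It follows that \(v\) is positive and nondecreasing on \((0,1)\), as each \(V_P\) is. It is also continuous there, being locally a minimum of finitely many continuous functions.

The largest feasible \(P\) satisfies \(bP(P-1)<\phi_1\le bP(P+1)\), so \(|\phi_1/P-bP|\le b\). The last expression in (\ref{VP}) now gives (\ref{bounds}), which implies continuity at \(0\). \hfill\(\square\)

\paragraph{Proof of proposition \ref{kites}}
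Society minimizes \(\ell^{tr}(a)=\ell(a,\sigma_2^2)\) under transparency and \(\ell^{ct}(a)=\ell(a,\sigma_2^2+v(a))\) under cheap talk. Part (i) and the first half of part (iii) are direct substitutions, as they are in BU.

For part (i), both losses equal \(\alpha\sigma_2^2\) at \(a=0\), while
\begin{equation*}
\ell^{tr}(\alpha)=\alpha(1-\alpha)\left[\sigma_2^2+b(\alpha)^2\right],\qquad
\ell^{ct}(\alpha)=\alpha(1-\alpha)\left[\sigma_2^2+b(\alpha)^2+v(\alpha)\right].
\end{equation*}
Comparing gives the thresholds. They are positive and ordered because \(b(\alpha)>0\) and \(v(\alpha)>0\).

For part (ii), the claims about \(a^{tr}\) are proposition \ref{convex} with \(s=\phi_2^2/3\). Now take \(s=\sigma_2^2+v(\alpha)\), and let \(\hat a\in(0,\alpha)\) be the minimizer of \(\ell(\cdot,s)\). Since \(v\) is nondecreasing and \(\ell\) increases in its second argument,
\begin{equation*}
\ell^{ct}(\hat a)\le\ell(\hat a,s)<\ell(a,s)\le\ell^{ct}(a)\qquad\text{for all }a\in[\alpha,1).
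\end{equation*}
The continuous function \(\ell^{ct}\) attains a minimum on \([0,\alpha]\). By the display, this minimum is global and every minimizer \(a^{ct}\) is below \(\alpha\). Finally,
\begin{equation*}
\ell^{tr}(a^{tr})\le\ell^{tr}(a^{ct})\le\ell^{ct}(a^{ct}).
\end{equation*}
The first inequality is strict if \(a^{ct}=0\), and the second is strict if \(a^{ct}>0\).

For part (iii), both terms of (\ref{payoff}) are strictly increasing in \(a\) when \(s\) is fixed. This proves the claim under transparency. Under cheap talk, the payoff at \(a=0\) is \(-\sigma_2^2/2\) for every \(\phi_1\). The payoff at \(a=\alpha\) tends to \(-\infty\) as \(\phi_1\to\infty\), because \(v(\alpha)\to\infty\) by (\ref{bounds}). \hfill\(\square\)

\paragraph{Proof of proposition \ref{corner}}
Since \(q(0)-q(a)=a(2\alpha-a)\), we have
\begin{equation*}
\ell^{ct}(a)-\ell^{ct}(0)=a(2\alpha-a)\left[R(a)-\sigma_2^2\right]\qquad\text{for }0<a\le\alpha .
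\end{equation*}
Optimal weights exist and lie in \([0,\alpha)\), so part (i) follows.

For part (ii), the bounds (\ref{bounds}) give \((b^2+v)/a\to2\kappa\) as \(a\to0\). Thus \(R(a)\to\kappa\), and \(\tau\le\kappa\). They also give \(b^2+v\ge\frac23\phi_1b\ge2\kappa a/(1-a)\), so
\begin{equation*}
R(a)\ge\kappa\,\frac{2q(a)}{(2\alpha-a)(1-a)} .
\end{equation*}
The numerator of the fraction is at least \(2\alpha(1-\alpha)\) and its denominator is at most \(2\alpha\). Hence \(\tau\ge(1-\alpha)\kappa\). The numerator minus the denominator is \(a(1-2\alpha+a)\), which is positive if \(\alpha\le\frac12\). In that case \(\tau=\kappa\). \hfill\(\square\)

\end{document}
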